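# A SHORT STABILITY ANALYSIS OF RELAXATION LABELING WITH LEARNING AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team of learning automata can label a set of objects by using binary compatibilities for ordinary labels and tertiary ones for a *null* label. Fernández associated a differential equation with this process and stated that strictly consistent corners are asymptotically stable, that stable corners are consistent, and that nonconsistent corners and interior zeros are unstable. A short proof is given here, with consistency measured by the weighted supports that drive the equation.

For interior zeros we assume that some compatibility is nonzero, and that the ratio of binary to tertiary relations grows with the number of null objects, as it does when the relations are counted directly. The Jacobian then has positive trace, which gives instability at once. For two variants of the equation the interior statement is shown to be false, and interior zeros are shown instead to attract only a set of measure zero.

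## 1. Introduction

In a labeling problem, each of $n$ objects must receive one of $m$ labels so that the choices support one another. Relaxation processes treat this problem by keeping a probability vector for each object and adjusting it repeatedly. In stereo matching an occluded point has no partner, so one label is reserved for leaving an object unmatched.

Relaxation labeling goes back to Rosenfeld et al. [2], and its notion of consistency to Hummel and Zucker [3]. Thathachar and Sastry [4] carried it out with learning automata and binary compatibilities. Fernández [1] added tertiary compatibilities for the null label. The analysis in [1] has three parts:

1) a description of the zeros of a differential equation,
2) the stability of those zeros, which is the main result, and
3) an approximation of the algorithm by the equation, quoted from [4].

The closest general results belong to game theory. Reward-inaction learning in games was studied by Sastry et al. [5] and by Börgers and Sarin [6], and its mean motion is the replicator equation. The stability of corners under that equation is textbook material [7]. Interior zeros are treated by conservation of volume, as in Eshel and Akin [8], Weibull [7] and Flokas et al. [9]. That route needs a change of coordinates or of time, Liouville's theorem, and an argument of uniform attraction or recurrence. It assumes that a player's payoffs do not depend on its own probabilities, and it excludes only asymptotic stability. The related observation that the Jacobian has zero diagonal is used in [1] and, for games on networks, by Mocenni et al. [10]. By itself it does not imply instability.

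Here, we use the fact that in the equation of [1] the diagonal is *not* zero. The normalizing weights depend on each object's own null probability, and this dependence has a fixed sign. One trace therefore replaces the volume argument, and it yields instability itself. For corners we use the standard growth-rate argument of replicator theory, for which no novelty is claimed. It needs no linearization and no separate treatment of the null label. All three parts are proved, and no result of [1] or [4] is assumed.

## 2. Labelings and Consistency

Let $n,m\ge 2$. Objects are denoted by $i,j,k$ and labels by $\alpha,\beta,\gamma$, with $m$ the null label. The space of weighted labelings is

$$K=\Big\{P : P_{i\alpha}\ge 0,\ \sum_{\alpha}P_{i\alpha}=1 \text{ for all } i\Big\}. \tag{1}$$

A point of $K$ is a *corner* if all its coordinates are 0 or 1, and *interior* if all are positive.

**Definition 1)** The supports at object $i$ are

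$$S_{i\alpha}=\sum_{j\ne i}\sum_{\beta<m}r_{ij}(\alpha,\beta)P_{j\beta}\quad(\alpha<m),\qquad S_{im}=\sum_{j,k\ne i}\ \sum_{\beta,\gamma<m}r_{ijk}(m,\beta,\gamma)P_{j\beta}P_{k\gamma}. \tag{2}$$

The compatibilities lie in $[0,1]$, and no symmetry is needed. As in [1], an object is related only to the other objects, and $j=k$ is allowed.

Let $X$ be the number of null objects when the labels are drawn independently according to $P$. Let $A(r)$ and $A'(r)$ be the numbers of binary and tertiary relations available when $X=r$. They are positive for $0\le r\le R$, where $R\ge1$ is $n-1$ or $n-2$. The weights, written $E[\Phi]$ and $E[\Psi]$ in [1], are

$$\Phi=\sum_{r=0}^{R}\frac{\Pr[X=r]}{A(r)},\qquad \Psi=\sum_{r=0}^{R}\frac{\Pr[X=r]}{A'(r)}. \tag{3}$$

They are polynomials in $P_{1m},\dots,P_{nm}$, positive in the interior of $K$.

The counts are described in [1] in words only. With $\nu$ non-null objects there are $\nu$ binary relations and $\nu^2$ tertiary ones, or $\nu(\nu+1)/2$ if pairs are unordered. The range $R=n-1$ used in [1] corresponds to $\nu=n-r$. Leaving out the object itself gives $\nu=n-1-r$ and $R=n-2$, for $n\ge3$. In all these cases

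$$A(r)/A'(r)\ \text{ is nondecreasing and nonconstant on } 0\le r\le R. \tag{4}$$

No other property of the counts will be used.

**Definition 2)** The weighted supports are

$$C_{i\alpha}=\Phi\,S_{i\alpha}\quad(\alpha<m),\qquad C_{im}=\Psi\,S_{im}. \tag{5}$$

A corner $Q$ with labels $\alpha_1,\dots,\alpha_n$ is *consistent* if

$$C_{i\alpha_i}(Q)\ge C_{i\alpha}(Q)\quad\text{for all } i \text{ and all } \alpha\ne\alpha_i, \tag{6}$$

and *strictly consistent* if all these inequalities are strict.

This is the condition of [3] at a corner, applied to $C$. The definition printed in [1] omits the weights, but its stability computation (Eqs. 49–53 there) includes them. Example 2 shows that they cannot be omitted.

## 3. The Team of Learning Automata

At stage $l$, automaton $i$ draws a label $\alpha$ from $P_i(l)$ and receives a response $b_i$ in a fixed interval $[0,B]$. It then applies the linear reward-inaction rule

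$$P_i(l+1)=P_i(l)+a\,b_i\,\big(e_\alpha-P_i(l)\big),\qquad 0<a\le 1/B, \tag{7}$$

where $e_\alpha$ is a unit vector. Following Eqs. 13–14 of [1], the mean of $b_i$, given the past and the label $\alpha$, is taken to be $C_{i\alpha}(P(l))$. This modelling step is examined in Section 5. The mean increment in Eq. 7 is then $a f(P(l))$, where

$$f_{i\alpha}=P_{i\alpha}\,g_{i\alpha},\qquad g_{i\alpha}=\sum_{\beta}P_{i\beta}\,(C_{i\alpha}-C_{i\beta}). \tag{8}$$

This is the field of Eqs. 22–23 of [1], and the equation to be studied is

$$\dot P=f(P). \tag{9}$$

The field is polynomial, $\sum_\alpha f_{i\alpha}=0$, and $P_{i\alpha}(t)=P_{i\alpha}(0)\exp\int_0^t g_{i\alpha}$. Hence solutions starting in $K$ remain in $K$ for all time. Stability is meant in the sense of Lyapunov, relative to $K$.

## 4. Analysis of the Relaxation Process

The first two statements are numbered as in [1]. We begin with the zeros of $f$ (proof in Appendix A).

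**Lemma 1**

*A point $P\in K$ is a zero of $f$ if and only if $C_{i\alpha}(P)=C_{i\beta}(P)$ whenever $P_{i\alpha}>0$ and $P_{i\beta}>0$. In particular, every corner is a zero. At a zero, two such labels that are both non-null also satisfy $S_{i\alpha}=S_{i\beta}$.*

The main result follows (proof in Appendix B).

**Lemma 2**

*For Eq. 9:*

1) *Every strictly consistent corner is asymptotically stable.*

2) *Every stable corner is consistent.*

3) *Every nonconsistent corner is unstable. If the counts satisfy Eq. 4 and the compatibilities are not all zero, every interior zero is unstable.*

The last statement connects the algorithm with the equation (proof in Appendix C).

**Lemma 3**

*Let $P(l)$ be the process of Section 3, and let $x(t)$ solve Eq. 9 with $x(0)=P(0)$. For each fixed $T$, as $a\to0$,*

$$E\sup_{0\le t\le T}\big|P(\lfloor t/a\rfloor)-x(t)\big|=O(\sqrt a). \tag{10}$$

*In particular, the interpolated process converges weakly to $x$.*

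## 5. Examples and Variants

This section explains the conventions above, and is not needed for Lemmas 1–3. In the examples, $m=2$, $A(r)=n-r$ and $A'(r)=(n-r)^2$. Label arguments are omitted, and unlisted compatibilities are zero.

**Example 1)** If all compatibilities vanish, then $f=0$ and every point is stable. This case has to be excluded from the interior statement.

**Example 2)** Let $n=2$, $r_{12}=r_{21}=2/3$ and $r_{122}=r_{211}=1$. At the corner where both objects have label 1, we have $C_{i1}=1/3>1/4=C_{i2}$, so the corner is asymptotically stable. Yet $S_{i1}=2/3<1=S_{i2}$. Part 2 would therefore be false for unweighted supports.

Two variants of Eq. 5 are also suggested by [1].

- *Frozen weights.* The weights $\Phi$ and $\Psi$ are replaced by the constants $1/A(0)$ and $1/A'(0)$.
- *Joint averaging.* The response in [1] is a sum over the relations with the labels drawn, divided by $A(X)$ or $A'(X)$; we take it to be zero if $X>R$. Eq. 5 averages the sum and the normalizing factor separately, which is exact if the factors come from independent draws. If a single draw is used, the exact mean $C_{i\alpha}$ is the conditional mean of the quotient, given the label $\alpha$ of object $i$.

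In both variants $C_{i\alpha}$ is a polynomial that does not involve $P_i$. The zero criterion of Lemma 1, the corner statements of Lemma 2, and Lemma 3 remain valid for the new $C$, since their proofs work for any polynomials in Eq. 8. The interior statement fails.

**Example 3)** Let $n=3$ and $x_i=P_{i1}$. With the data of Table 1, Eq. 9 becomes

$$\dot x_1=\kappa\,x_1(1-x_1)(\tfrac12-x_2),\qquad \dot x_2=\lambda\,x_2(1-x_2)(x_1-\xi),\qquad \dot x_3=0. \tag{11}$$

| Variant | $r_{13}$ | $r_{123}=r_{132}$ | $r_{21}$ | $r_{211}$ | $r_{233}$ | $\kappa$ | $\lambda$ | $\xi$ |
|---|---|---|---|---|---|---|---|---|
| Frozen | 1/6 | 1/2 | 1/3 | 0 | 1 | $x_3/9$ | $1/9$ | $x_3^2$ |
| Joint | 3/5 | 1 | 1 | 1/2 | 1/6 | $3x_3/5$ | $x_3/3$ | $1/2$ |

Table 1. Compatibilities that give a stable interior zero in the two variants.

The function

$$H=\lambda\int_{\xi}^{x_1}\frac{z-\xi}{z(1-z)}\,dz+\kappa\int_{1/2}^{x_2}\frac{z-\frac12}{z(1-z)}\,dz+(x_3-\tfrac12)^2 \tag{12}$$

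is constant along interior solutions. It is continuous, and positive except at the zero $x_2=x_3=1/2$, $x_1=\xi$. That zero is therefore stable. Thus a zero diagonal together with odd dimension, which is the argument offered in [1], does not imply instability.

The following weaker statement holds for the variants (proof in Appendix D).

**Lemma 4**

*Suppose that each $C_{i\alpha}$ in Eq. 8 is a polynomial not involving $P_i$. Then the points attracted to a given interior zero form a set of measure zero in $K$. In particular, no interior zero is asymptotically stable.*

## 6. Conclusions

The stability theorem for the equation of [1] reduces to two signs. At a corner, the relevant sign is that of the growth rate of an unused label. At an interior zero it is that of the trace, which is positive under Eq. 4 unless all compatibilities vanish. The positive trace comes from the weights of Eq. 3. With frozen weights or joint averaging, interior zeros may be stable, although never asymptotically stable.

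## Appendix A

On $K$ we have $g_{i\alpha}=C_{i\alpha}-\sum_\beta P_{i\beta}C_{i\beta}$. So $f=0$ exactly when, at each object, every label of positive probability has the average weighted support. This happens exactly when those weighted supports are all equal.

For two non-null labels, division by $\Phi$ gives $S_{i\alpha}=S_{i\beta}$ unless $\Phi=0$. In that case $X\ge n-1$ with probability one. Since object $i$ can be non-null, all the others are surely null, and both supports vanish. ∎

## Appendix B

*Corners.* Let $Q$ be a corner with labels $\alpha_i$. Put $D(P)=\sum_i\sum_{\alpha\ne\alpha_i}P_{i\alpha}$, which is half the $\ell^1$ distance from $P$ to $Q$. By Eq. 8,

$$g_{i\alpha}(Q)=C_{i\alpha}(Q)-C_{i\alpha_i}(Q). \tag{13}$$

If $Q$ is strictly consistent, there are $\delta,\varepsilon>0$ such that $g_{i\alpha}\le-\delta$ on $\{D\le\varepsilon\}$ for all $i$ and all $\alpha\ne\alpha_i$. On that set $\dot D\le-\delta D$. A solution with $D(0)<\varepsilon$ therefore stays in the set and satisfies $D(t)\le D(0)e^{-\delta t}$. This proves part 1.

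If $Q$ is nonconsistent, some $g_{i\alpha}$ is at least $\delta>0$ on a neighbourhood of $Q$. While a solution stays there, $P_{i\alpha}(t)\ge P_{i\alpha}(0)e^{\delta t}$. Every solution with $P_{i\alpha}(0)>0$ must therefore leave, however close to $Q$ it starts. This proves part 2 and the first statement of part 3.

*Interior zeros.* At an interior zero, Appendix A shows that all labels of object $i$ have the same weighted support $c_i\ge0$. Some compatibility is positive, so some $c_i$ is positive.

Use the $P_{i\alpha}$ with $\alpha\ge2$ as coordinates, and let $J$ be the Jacobian of $f$ at the zero. The differences $C_{i\alpha}-C_{i\beta}$ in Eq. 8 vanish there, so only their derivatives contribute to $J$. They depend on $P_i$ only through $p_i=P_{im}$, which enters $\Phi$ and $\Psi$. The diagonal entries with $\alpha<m$ are thus zero. Writing $\partial_i=\partial/\partial p_i$, the remaining ones give

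$$\operatorname{tr}J=\sum_i c_i\,p_i(1-p_i)\Big(\frac{\partial_i\Psi}{\Psi}-\frac{\partial_i\Phi}{\Phi}\Big). \tag{14}$$

We show that the last factor is positive for each $i$. Let $q_r$ be the probability that exactly $r$ objects other than $i$ are null, with $q_{-1}=0$. Then $\Pr[X=r]=(1-p_i)q_r+p_iq_{r-1}$. With $u_r=1/A(r)$ and $v_r=1/A'(r)$, Eq. 3 gives

$$\begin{aligned}\Phi\,\partial_i\Psi-\Psi\,\partial_i\Phi&=\sum_{r,s=0}^{R}u_rv_s\,(q_rq_{s-1}-q_{r-1}q_s)\\&=\sum_{0\le r<s\le R}(u_rv_s-u_sv_r)(q_rq_{s-1}-q_{r-1}q_s).\end{aligned} \tag{15}$$

By Eq. 4, the first factors in the last sum are nonnegative and not all zero.

The second factors are positive because $q_{r-1}/q_r$ increases strictly on $0\le r\le n-1$. Indeed, up to a common positive factor, $q_r$ is the elementary symmetric function $\sigma_r$ of the odds $p_j/(1-p_j)$, $j\ne i$. A monomial of degree $2r$, in which $2d$ variables appear once and the rest twice, has coefficient $\binom{2d}{d}$ in $\sigma_r^2$. It has the smaller coefficient $\binom{2d}{d-1}$ in $\sigma_{r-1}\sigma_{r+1}$. Thus $q_r^2>q_{r-1}q_{r+1}$.

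Hence $\operatorname{tr}J>0$, and $J$ has an eigenvalue with positive real part. By Lyapunov's first method [11, Theorem 4.7], a zero of a $C^1$ field whose Jacobian has such an eigenvalue is unstable. ∎

**Remark 1):** The inequality for $\sigma_r$ and its proof are classical [12, Section 2.22]. Its use in Eq. 15 is the monotone likelihood ratio property of sums of independent Bernoulli variables; see [13].

## Appendix C

This is the usual estimate of stochastic approximation [14]. Let $L$ be a Lipschitz constant of $f$ on $K$, and let $N=\lfloor T/a\rfloor$. For $l\le N$,

$$P(l)=P(0)+a\sum_{h<l}f(P(h))+aM_l,\qquad x(la)=P(0)+a\sum_{h<l}f(x(ha))+O(a). \tag{16}$$

Here $M$ is a martingale with $M_0=0$ and increments bounded independently of $a$. The term $O(a)$ is a sum of at most $N$ errors of order $a^2$. Subtracting and applying the discrete Gronwall inequality gives

$$\max_{l\le N}|P(l)-x(la)|\le e^{LT}\Big(a\max_{l\le N}|M_l|+O(a)\Big). \tag{17}$$

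By Doob's inequality and the orthogonality of martingale increments, $E\max_{l\le N}|M_l|^2\le4E|M_N|^2=O(1/a)$. Since $x$ moves by $O(a)$ between grid times, Eq. 10 follows. ∎

## Appendix D

We use the conservation of volume of [7–9], with Fatou's lemma in place of recurrence or uniform attraction. The boundary of $K$ has measure zero. In the interior take the coordinates $y_{i\alpha}=\log(P_{i\alpha}/P_{i1})$, $\alpha\ge2$. Then $\dot y_{i\alpha}=C_{i\alpha}-C_{i1}$ does not involve $y_i$, so the field has zero divergence. By Liouville's theorem its flow $\varphi_t$ preserves Lebesgue measure.

Let $W$ be the set attracted to the zero, and let $U$ be any ball centred at the zero. Then $1_W\le\liminf_{l\to\infty}1_U\circ\varphi_l$, and Fatou's lemma gives $\operatorname{vol}W\le\operatorname{vol}U$. The radius is arbitrary, so $\operatorname{vol}W=0$. ∎
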